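# Connectivity and the Sample Complexity of Perception-Based Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-case guarantees for a controller with learned perception depend on the largest perception error. We determine the smallest achievable uniform error, up to logarithms, when an unknown invertible sensor is calibrated from noisy labels. The answer covers every concave modulus of continuity, and in general kernel regression misses it under any bandwidth rule. The optimal method averages labels along a connected chain of observations. The matching lower bound uses percolation to hide how the observations are connected. Both bounds carry over to the suboptimality of waypoint tracking.

## 1 Introduction

Cameras are useful for feedback once their images can be converted into positions. Dean and Recht (2020) learn this conversion from $T$ noisy labels by Nadaraya–Watson regression. For positions in $\mathbb R^p$, they show that the resulting certainty equivalent controller has suboptimality of order $T^{-1/(p+4)}$. We ask how far this guarantee can be improved.

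Classical regression theory suggests that a well-tuned kernel should be optimal. It is not. The sensor and its inverse are both continuous, so the training images lie on a connected surface. A chain of similar images cannot travel far along this surface without passing many samples, and averaging over those samples reduces variance at no extra order of bias.

The gain is limited because a finite dataset reveals connectivity only at a finite resolution. Our main construction shows that this limit binds every learner. We build two random sensors from the same pieces, joined in different orders, whose sampled images have almost the same distribution. The resulting minimax rate has three regimes. Proofs not given in the body are in Appendix A.

### 1.1 Problem Setting

Write $\|\cdot\|$ for the $\ell_\infty$ norm and $|\cdot|$ for the Euclidean norm. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $p$, and $p\ge2$ throughout. The tracking problem of Dean and Recht is to minimize

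$$
c(\pi)=\sup_{x^{\rm ref}\in\mathcal R,\ \|x_0\|\le\sigma_0}\ \sup_k\left\|\begin{bmatrix}Q^{1/2}(x_k-x_k^{\rm ref})\\R^{1/2}u_k\end{bmatrix}\right\|
$$

subject to $x_{k+1}=Ax_k+Bu_k$, $z_k=g(Cx_k)$ and $u_k=\pi(z_{0:k},x^{\rm ref}_{0:k})$. The matrices are known. The unknown sensor $g$ maps $\mathbb R^p$ into a space with a known metric $\rho$. It belongs to the class $\mathcal G_\omega$ defined by

$$
\|y-y'\|\le\rho(g(y),g(y'))\le\omega(\|y-y'\|),\tag{1}
$$

where $\omega(t)\ge t$ is a concave increasing bijection of $[0,\infty)$. After rescaling $\rho$, the assumption of Dean and Recht is the case $\omega(t)=Lt$, where $L$ is the product of the Lipschitz constants of $g$ and its inverse. Other moduli arise naturally: shifting a sharp edge by $t$ changes an image by order $\sqrt t$ in $L^2$ (Wakin et al., 2005).

Under **dense sampling**, the learner receives

$$
z_t=g(y_t),\qquad y_t^{\rm train}=y_t+\eta_t,\qquad t=1,\dots,T.
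$$

The unobserved positions $y_t$ are i.i.d., with density equal to $(6r)^{-p}$ on $\Omega=[-2r,2r]^p$. The noise entries are independent of each other and of the positions, have mean zero, and are bounded by $\sigma$. Algorithm 1 of Dean and Recht outputs such a dataset when its sampling radius is $3r$ and it misses each target by at most $r$. Our lower bound also covers arbitrary adaptive training on a plant with process noise.

Let $s=6rT^{-1/p}$ be the sample spacing. With $w=\omega^{-1}(\varepsilon)$, define

$$
N(\varepsilon)=\Big(\frac ws\Big)^p\frac{\varepsilon}{\max\{w,\omega(s)\}},\qquad
\varepsilon_\star=\min\{\varepsilon\ge\omega(s):\ \varepsilon^2N(\varepsilon)\ge\sigma^2\}.\tag{2}
$$

**Result 1 (Informal).** *Up to logarithms, the minimax uniform perception error is $\varepsilon_\star$. Certainty equivalence achieves suboptimality proportional to $\varepsilon_\star$, and on a simple tracking problem no policy does better. For $\omega(t)=Lt$,*

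$$
\varepsilon_\star=\max\Big\{Ls,\ \big(\sigma^2(Ls)^{p+1}\big)^{\frac1{p+3}},\ \big(\sigma^2L^{p-1}s^p\big)^{\frac1{p+2}}\Big\}.
$$

*For $\omega(t)=L(t+t^\beta)$ with $0<\beta<1$, it decays as $T^{-\zeta}$, where*

$$
\zeta=\min\Big\{\frac{\beta}{p-1+3\beta},\ \frac{\beta(p+\beta)}{p(p+3\beta)}\Big\}.
$$

In the Lipschitz case, accuracy $\varepsilon$ therefore takes about

$$
(Lr/\varepsilon)^p\max\big\{1,\ (\sigma/\varepsilon)^{2p/(p+1)},\ (\sigma/\varepsilon)^2/L\big\}
$$

samples, whereas kernel regression needs $(Lr/\varepsilon)^p\max\{1,(\sigma/\varepsilon)^2\}$. In the Hölder case, $\zeta$ always exceeds the classical exponent $\beta/(p+2\beta)$. For $p=2$ and $\beta=1/2$, the optimal rate is $T^{-5/28}$ rather than $T^{-1/6}$.

### 1.2 Related Work

Our setting comes from Dean and Recht (2020), whose bound has order $Lr(\sigma^4/T)^{1/(p+4)}$ up to logarithms. Dean et al. (2019) and Leeman et al. (2026) synthesize controllers that tolerate a given perception error. Mhammedi et al. (2020) study parametric decoders with quadratic cost, and give a lower bound for observations that cannot be decoded exactly.

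The statistical baseline is the classical rate of Stone (1982). Regression bounds on metric spaces are given by Kpotufe (2011) and, for uniform error, by Hong et al. (2026). Okuno and Imaizumi (2021) show that invertibility leaves the $L^2$ exponent unchanged for bi-Lipschitz maps on a known square. Here the surface carrying the observations is unknown, which produces the middle term in Result 1.

The method closest to ours is the geodesic nearest neighbor regression of Moscovich et al. (2017). It also follows chains of observations, and attains the classical rate on a smooth manifold given enough unlabeled data. We grow neighborhoods by the rule of Prim (1957), and need neither smoothness nor extra data.

Our lower bound uses the testing method of Le Cam (see Tsybakov, 2009). Its coupling is a cluster flip in the style of Swendsen and Wang (1987). Percolation is a known obstruction to recovering relative signs on a grid (Abbe et al., 2018), and our wiring pattern is the oriented lattice of Chalker and Coddington (1988). Our contribution is to realize this obstruction inside a sensor satisfying (1) and to show that it gives the sharp rate.

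## 2 Uniform Convergence of Connected Regression

Call an estimator *radial* if its prediction at $z$ depends only on the pairs $(\rho(z,z_t),y_t^{\rm train})$. This includes Nadaraya–Watson and nearest neighbor regression, with any tuning based on those pairs. The usual balance of bias and variance gives these methods the error

$$
\varepsilon_\circ=\min\{\varepsilon\ge\omega(s):\ \varepsilon^2(\omega^{-1}(\varepsilon)/s)^p\ge\sigma^2\},
$$

up to logarithms. The following example shows that they cannot do better. In all lower bounds, the noise entries have density $f_\sigma$, where $f_a(u)=a^{-1}\cos^2(\pi u/2a)$ on $[-a,a]$.

**Example 1.** Suppose $\omega(t)\ge4t$. For a small constant $c_\circ$, let $w=c_\circ\omega^{-1}(\varepsilon_\circ)$ and $\alpha=c_\circ\varepsilon_\circ/4$. Let $y^\pm=\pm\alpha\mathbf e_1$, where $\mathbf e_1$ is the first basis vector. Give $\mathbb R^{p+3}$ the $\ell_\infty$ metric and set

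$$
g(y)=\big(y,\ 2\|y\|,\ \chi_+(y),\ \chi_-(y)\big),\qquad \chi_\pm(y)=4\alpha(1-\|y-y^\pm\|/w)_+ .
$$

Every image taken outside the two bumps is equally far from $g(y^+)$ and $g(y^-)$.

**Proposition 1.** *If $\varepsilon_\circ\le r$, this sensor lies in $\mathcal G_\omega$, and every radial estimator has error $\gtrsim\varepsilon_\circ$ at one of $y^\pm$ with probability at least $1/4$.*

To do better, an estimator must also compare training images with one another.

> **Algorithm 1: Connected Regression**
>
> **Input:** training data, query $z$, bandwidth $\gamma$, count $\kappa$.
>
> For a set of indices $U$, let $\bar U=\{t:\rho(z_t,z_u)\le\gamma\text{ for some }u\in U\}$. Break ties by index.
>
> 1. Set $U=\{t_0\}$, where $z_{t_0}$ is the training image closest to $z$.
> 2. While $|\bar U|<\kappa$ and indices remain, add to $U$ the outside index whose image is closest to $\{z_u:u\in U\}$.
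>
> **Output:** $\widehat h(z)$, the mean label over $\bar U$.

The algorithm explains (2). A patch of width $w$ holds about $(w/s)^p$ samples. Each link of the chain moves the position by at most about $\omega(s)$. The chain therefore meets about $\varepsilon/\max\{w,\omega(s)\}$ disjoint patches before it can drift by $\varepsilon$.

**Theorem 1.** *Let $\delta\in(0,1)$, $\lambda=\sqrt{8\log(4pT/\delta)}$, $\gamma=\lambda\varepsilon_\star$ and $\kappa=N(\varepsilon_\star)/2$. Suppose $\gamma\le r/5$. For any metric space and any $g\in\mathcal G_\omega$, under dense sampling, with probability at least $1-\delta$,*

$$
\sup_{\|y\|\le r}\|\widehat h(g(y))-y\|\le6\lambda\varepsilon_\star .
$$

## 3 Lower Bounds on Perception

In this section observations lie in $\mathbb R^q$ with the $\ell_\infty$ metric. The dimension $q$, which plays no part in Theorem 1, may grow with $T$. We assume $\omega(t)\ge L_0t$ for a constant $L_0=L_0(p)\ge4$, and write $\omega_0=\omega/L_0$.

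Besides dense sampling, we consider **adaptive training** on the plant

$$
x_{k+1}=x_k+u_k+d_k,\qquad C=I.\tag{3}
$$

The initial state and the disturbances $d_k$ have independent entries with density $f_{r/4}$. The learner sees $T$ states in total, each through its image and noisy label. It may choose inputs by any causal randomized rule, and may reset to a fresh initial state at any time.

### 3.1 Confusable Sensors

For $\Sigma\subset\mathbb R^p$, let $\mu=(24/s)^p\operatorname{vol}(\Sigma)$ and $n=\min\{T,\lfloor16\mu\rfloor\}$. Two random sensors $g_0,g_1\in\mathcal G_\omega$ are *$(\alpha,\mu)$-confusable* if some $\Sigma\subset\{\|y\|\le2\alpha\}$ with this value of $\mu$ satisfies:

1. Outside $\Sigma$, both sensors equal the same deterministic map.
2. The images of $n$ independent uniform points of $\Sigma$ under $g_0$ and under $g_1$ have joint laws within total variation $1/8$.
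3. There are fixed $y^0,y^1\in\Sigma$ with $\|y^0-y^1\|\ge2\alpha$ such that $g_0(y^0)$ and $g_1(y^1)$ are the same deterministic image.

**Lemma 1.** *There is $c_0=c_0(p)>0$ with the following property. Suppose $\alpha,\sigma\le r$ and an $(\alpha,\mu)$-confusable pair exists with*

$$
\mu\le c_0\max\{1,\sigma^2/\alpha^2\}.
$$

*Then under either training protocol, for every learner, some $g\in\mathcal G_\omega$ and $y\in\Sigma$ satisfy $\|\widehat h(g(y))-y\|\ge\alpha$ with probability at least $1/4$.*

### 3.2 Hidden Rewiring

Two of the three regimes have short constructions: a bump that is never sampled, and a volume-preserving twist of a thin ellipsoid. The middle regime requires a perturbation that moves a point as far as the twist does, but occupies much less volume.

We take $m$ separated spherical shells and cut each into $m$ bands, indexed by an $m\times m$ array. One sensor assembles each shell from a column of the array, and the other from a row. Random bits mask the joints. They reveal the assembly only if an unbroken chain of samples crosses a band.

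**Lemma 2.** *There are $c_1,K>0$, depending only on $p$, with the following property. Let $T\ge3$, let $m\ge4$ be even, let $\ell\ge K\log T$ be an integer, and let $a=w/(m\ell)$. Suppose*

$$
a\le c_1s,\qquad w\le D\le2\omega_0(a),\qquad mD\le\omega_0(w).
$$

*Then a confusable pair exists with $\alpha=2mD$ and $\mu\lesssim m(w/s)^p$.*

Together, the three constructions match Theorem 1.

**Theorem 2.** *Suppose $\omega(t)\ge L_0t$, $0<\sigma\le r$ and $\varepsilon_\star\le r/4$. Under dense sampling or adaptive training, for every learner, there are $g\in\mathcal G_\omega$ and $y$ with $\|y\|\le\varepsilon_\star$ such that, with probability at least $1/4$,*

$$
\|\widehat h(g(y))-y\|\gtrsim\varepsilon_\star/\log T .
$$

## 4 Closed-Loop Guarantees

### 4.1 Certainty Equivalent Tracking

Fix a stabilizing linear controller. Let $\pi_\star$ apply it to $Cx_k$, and let $\widehat\pi$ apply it to $\widehat h(z_k)$. Let $r_{\max}$ bound $\|Cx_k\|$ under $\pi_\star$. Denote the responses of state and input to measurement error by $\mathbf\Phi_{xn}$ and $\mathbf\Phi_{un}$, and set

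$$
S_\star=\left\|\begin{bmatrix}Q^{1/2}\mathbf\Phi_{xn}\\R^{1/2}\mathbf\Phi_{un}\end{bmatrix}\right\|_{\mathcal L_1},
$$

where $\mathcal L_1$ is the induced $\ell_\infty$ gain. Proposition 1 of Dean and Recht (2020) states that $c(\widehat\pi)-c(\pi_\star)\le S_\star\varepsilon$, provided the perception error is at most $\varepsilon$ on $\{\|Cx\|\le r\}$ and $r_{\max}+\varepsilon\|C\mathbf\Phi_{xn}\|_{\mathcal L_1}\le r$. Substituting Theorem 1 gives the following.

**Corollary 1.** *In the setting of Theorem 1, suppose $r_{\max}+6\gamma\|C\mathbf\Phi_{xn}\|_{\mathcal L_1}\le r$. With probability at least $1-\delta$,*

$$
c(\widehat\pi)-c(\pi_\star)\le17\,S_\star\,\varepsilon_\star\sqrt{\log(4pT/\delta)} .
$$

### 4.2 Arbitrary Policies

Take $A=B=C=Q=R=I$ and $\sigma_0=r/4$. Let $\mathcal R$ consist of references that start at zero and have values and increments bounded by $r/4$. Include disturbances $\|d_k\|\le\sigma_d$ in the supremum defining $c$. The choice $\sigma_d=0$ gives the original problem, and $\sigma_d=r/4$ gives the plant (3). The controller $u_k=x_k^{\rm ref}-x_k$ has $c(\pi_\star)=r/4+\sigma_d$ and $S_\star=2$.

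**Corollary 2.** *In the setting of Theorem 2, for every rule that maps training data to a causal policy $\pi$, there is $g\in\mathcal G_\omega$ such that, with probability at least $1/4$,*

$$
c(\pi)-c(\pi_\star)\gtrsim\varepsilon_\star/\log T .
$$

**Proof.** The first input is $u_0=\pi(g(x_0),0)$. Choose $d_0$ and $-x_1^{\rm ref}$ of maximal size along the largest coordinate of $x_0+u_0$, with its sign. Then

$$
c(\pi)\ge\|x_1-x_1^{\rm ref}\|=c(\pi_\star)+\|x_0+u_0\|.
$$

Apply Theorem 2 to $\widehat h(z)=-\pi(z,0)$ and take $x_0=y$. ∎

On the plant (3), a reset followed by an input uniform on $[-3r,3r]^p$ produces one dense sample from two observations. Halving $T$ changes $\varepsilon_\star$ by at most a constant factor. The two corollaries thus agree to within $O(\log^{3/2}T)$ under both protocols.

## 5 Conclusion and Future Work

The optimal calibration error depends on how many samples lie near an observation and on how finely the data reveal connectivity. Connected regression uses both. Combined with certainty equivalence, it is minimax optimal up to logarithms.

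Several questions remain. We have not closed the logarithmic gap or treated nearly isometric sensors, and Algorithm 1 is tuned using $\omega$. We do not know whether rewiring is possible in a fixed observation dimension. Finally, on a plant without process noise, the positions behind successive images obey exact linear relations. For such plants our lower bound covers the dense sampling dataset, but not learners that retain whole trajectories.

## A Technical Results

Concavity gives, for both $\omega$ and $\omega_0$,

$$
\omega(\lambda t)\le\lambda\omega(t)\quad(\lambda\ge1),\qquad \omega(w)\min\{1,t/w\}\le\omega(t).\tag{4}
$$

We use three standard facts about the squared Hellinger distance $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

- Total variation is at most $H$.
- Translating the product density $f_a^{\otimes p}$ by $v$ gives $H^2\le\pi^2|v|^2/(4a^2)$, because $\int((\sqrt{f_a})')^2=\pi^2/(4a^2)$.
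- If the one-step conditional $H^2$ distances of two processes sum to at most $\theta$ along every history, their laws have $H^2\le\theta$. This follows by induction on the affinity $1-H^2/2$, using $(1-x)(1-y)\ge1-x-y$.

If two data laws are within total variation $1/2$, the two error probabilities of any test sum to at least $1/2$. So if their targets are $2\alpha$ apart, any estimate misses by at least $\alpha$ with probability at least $1/4$ under one of them. We call this the *testing bound*.

**Proof of Proposition 1.** We have $w\le\alpha$ and $4\alpha\le\omega(w)$. Hence the open bumps are disjoint, and (4) gives $g\in\mathcal G_\omega$. Outside the bumps,

$$
\rho(g(y^\pm),g(y))=\max\{4\alpha,\ 2\|y\|-2\alpha\},
$$

since the right side is at least $\|y\|+\alpha$. For every $y$, symmetry gives $\rho(g(y^+),g(y))=\rho(g(y^-),g(-y))$.

Couple the experiments with queries $g(y^+)$ and $g(y^-)$ by negating each position that falls in a bump. This preserves the sampling law and the list of distances to the query. It changes $M$ positions by $O(\alpha)$ each, where $\mathbb EM=2(2w/s)^p$. The estimator's inputs therefore have total variation distance

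$$
\lesssim\min\{\mathbb EM,\ \alpha\sqrt{\mathbb EM}/\sigma\}.
$$

If $\varepsilon_\circ=\omega(s)$, the first term is $O(c_\circ^p)$. Otherwise the inequality involving $\sigma$ in the definition of $\varepsilon_\circ$ is an equality, and the second term is $O(c_\circ^{1+p/2})$. For small $c_\circ$ the testing bound applies. ∎

**Proof of Theorem 1.** Put $D=\omega(\lambda s)$, $w=\omega^{-1}(\gamma)$ and $w_\star=\omega^{-1}(\varepsilon_\star)$. We have $\lambda\ge4$, and by (4),

$$
D\le\lambda\omega(s)\le\gamma,\qquad \lambda s\le\lambda w_\star\le w\le\gamma.\tag{5}
$$

*Coverage.* Partition $\mathbb R^p$ into cubical cells of side $\lambda s$. A cell inside $\Omega$ holds $\lambda^p$ samples in expectation, so there are at most $T$ such cells. By Chernoff's bound, all of them hold at least $\lambda^p/2$ samples, except with probability $Te^{-\lambda^p/8}\le\delta/2$. Assume this event. A cube of radius $w$ inside $\Omega$ contains at least $(\lfloor 2w/(\lambda s)\rfloor-1)^p\ge(w/(2\lambda s))^p$ cells, and hence at least $(w/s)^p/2^{p+1}$ samples.

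*Links are short.* Fix $\|y\|\le r$. Its cell contains a sample, so $\|y_{t_0}-y\|\le D$ by (1). Write $\Delta_t=\|y_t-y_{t_0}\|$, and suppose $\Delta<\gamma$ on the current set $U$. Starting from $t_0$, choose a sample in each successive cell of a row until one has $\Delta\ge\gamma$. These cells lie within $r+4\gamma$ of the origin, hence in $\Omega$. The sequence leaves $U$, and its consecutive images are within $\omega(2\lambda s)\le2D$. So the next index that the algorithm adds is within $2D$ of $U$ in image distance, and therefore in position.

*The chain stops in time.* Suppose the algorithm adds a first index with $\Delta\ge\gamma$. The values of $\Delta$ on $U$ then start at zero, reach $\gamma$, and have no gap exceeding $2D$. Starting from $t_0$, repeatedly select the member with the smallest $\Delta$ that exceeds the previous selection by more than $2w$. Each step is at most $2w+2D$, so at least $\gamma/(2w+2D)$ members are selected.

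The cubes of radius $w$ around the selected positions are disjoint. They lie within $r+5\gamma\le2r$ of the origin, and their samples belong to $\bar U$. By (5),

$$
|\bar U|\ge\frac{\gamma\,(w/s)^p}{2^{p+3}\max\{w,D\}}\ge\frac{\lambda^p}{2^{p+3}}N(\varepsilon_\star)\ge\kappa .
$$

The algorithm therefore stops by this time. In all cases $\Delta\le\gamma+2D$ on the final $U$, and every position indexed by $\bar U$ is within $2\gamma+3D\le5\gamma$ of $y$.

*Noise.* The final set $\bar U$ depends only on $t_0$ and the training images. Given the positions, there are at most $T$ relevant sets, each of size at least $\kappa$. By Hoeffding's inequality, the mean noise over each has norm at most $\gamma$, except with total probability

$$
2pT\exp\big(-\kappa\gamma^2/(2\sigma^2)\big)\le2pTe^{-\lambda^2/4}\le\delta/2 .
$$

Adding bias and noise gives $6\gamma$. ∎

**Proof of Lemma 1.** Under hypothesis $b$, draw $g_b$ once before training. Consider adaptive training first. Define a surrogate experiment by two changes:

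- (a) Whenever the state lands in $\Sigma$, redraw it uniformly from $\Sigma$.
- (b) On the first $n$ visits to $\Sigma$, generate the label and next state as if the current state were zero. The image is still that of the actual state.

Fix the sensor and the learner's random seed. The square root of each transition density is $O(r^{-p/2-1})$-Lipschitz. Change (a) replaces the density on $\Sigma$ by its average there, which costs $H^2\lesssim\operatorname{vol}(\Sigma)\alpha^2r^{-p-2}$ per step. Change (b) translates at most $n$ label densities and $n$ transition densities by $O(\alpha)$. Along any history, the total is

$$
\lesssim\mu\alpha^2/r^2+n\alpha^2/\sigma^2\lesssim c_0 .
$$

For the last inequality, note that $n=0$ if $\mu\le c_0<1/16$, and otherwise $\mu\alpha^2\le c_0\sigma^2$. For small $c_0$, each experiment is within total variation $1/8$ of its surrogate.

Transition densities are at most $(4/r)^p$, so the surrogate makes at most $\mu$ visits to $\Sigma$ in expectation. By Markov's inequality, it makes more than $n$ with probability at most $1/16$. Stop it if this happens.

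By property 1 and change (b), the stopped data are a function of independent randomness and the images of $n$ independent uniform points of $\Sigma$. This function does not depend on $b$. By property 2, the two original data laws are within total variation

$$
2\cdot\tfrac18+2\cdot\tfrac1{16}+\tfrac18=\tfrac12 .
$$

The same argument covers dense sampling, where (a) leaves the law unchanged and (b) affects only labels. Apply the testing bound to the prediction at the image in property 3. The conclusion holds on average over $g_b$ for some $b$, hence for some realization. ∎

In the constructions below it suffices to produce maps $G_0,G_1$ with

$$
t\lesssim\|G_b(y)-G_b(y')\|\lesssim\omega_0(t),\qquad t=\|y-y'\|,\tag{6}
$$

where the constants do not involve $L_0$. Multiplying both maps by one constant, and taking $L_0$ large, then gives (1). The inverses extend to 1-Lipschitz maps on all of $\mathbb R^q$ by McShane's theorem, applied coordinatewise.

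**Proof of Lemma 2.**

*Step 1: Shells.* For real $u$, define

$$
o(u)=2mD\big(\cos(2\pi u/m),\ \sin(2\pi u/m),\ 0,\dots,0\big).
$$

This curve is $m$-periodic and $O(D)$-Lipschitz. The points $o(i)$, $i\in\mathbb Z_m$, are at least $8D$ apart in Euclidean distance. Let

$$
\Sigma_i=\{w\le|y-o(i)|\le2w\},\qquad \Sigma_i^+=\{w/2\le|y-o(i)|\le3w\},
$$

and $\Sigma=\bigcup_i\Sigma_i$. Then $\Sigma\subset\{\|y\|\le2\alpha\}$ and $\mu\lesssim m(w/s)^p$. The sets $\Sigma_i^+$ are at least $2w$ apart. On $\Sigma_i^+$ use the coordinates

$$
\theta(y)=\frac{y-o(i)}{|y-o(i)|},\qquad \tau(y)=m\ell\,\frac{|y-o(i)|^p/w^p-1}{2^p-1}.
$$

They satisfy

$$
\|y-y'\|\asymp a|\tau-\tau'|+w|\theta-\theta'|.\tag{7}
$$

For a uniform point of $\Sigma_i$, they are independent and uniform, with $\tau\in[0,m\ell]$. Taking $K$ large makes $\ell$ and $w/a$ exceed any constant needed below.

*Step 2: Bands.* On $E=\mathbb Z_m^2$, define

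$$
P_0(i,j)=(i,\ j+(-1)^i),\qquad P_1(i,j)=(i+(-1)^j,\ j),
$$

$$
J(i,j)=(i+(-1)^j,\ j+(-1)^i).
$$

These maps are well defined because $m$ is even. Since $J$ reverses both parities, it is an involution without fixed points, and

$$
P_b=P_0J^b\qquad(b=0,1).\tag{8}
$$

Under hypothesis $b$, give the band $\{k\ell\le\tau<(k+1)\ell\}$ of $\Sigma_i$ the index $P_b^k(i,i)$, for $0\le k<m$. Each element of $E$ is used once. Band $(i,j)$ lies in $\Sigma_i$ when $b=0$ and in $\Sigma_j$ when $b=1$. A band $e$ is first in its shell exactly when $e$ is diagonal, and last exactly when $P_be$ is diagonal.

The *address* of a point in band $e$ is $(e,\bar\tau,\theta)$, where $\bar\tau=\tau\bmod\ell$. Under either hypothesis, a uniform point of $\Sigma$ has a uniform address.

*Step 3: Nodes and random names.* Let $\Theta$ be a finite $(a/w)$-net of the unit sphere. In each shell, place a *node* at every $(\tau,\theta)=(j,\vartheta)$ with $j\in\{0,\dots,m\ell\}$ and $\vartheta\in\Theta$. Its weight at $y\in\Sigma_i^+$ is

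$$
(1-|\tau(y)-j|)_+\ \big(1-w|\theta(y)-\vartheta|/(2a)\big)_+ ,
$$

and its weight elsewhere is zero. Each weight is $O(1/a)$-Lipschitz and has support of diameter $O(a)$. At every point of $\Sigma$, some weight is at least $1/4$.

A *site* is a triple $v=(\{e,Je\},l,\vartheta)$ with level $l\in\{0,\dots,\ell\}$ and $\vartheta\in\Theta$. Give each site a bit $\xi(v)$. The bits equal $0$ at level $0$, equal $b$ at level $\ell$, and are independent and fair at all other levels.

The node with address $(e,l,\vartheta)$, where $l<\ell$, receives the *name*

$$
(J^{\xi(v)}e,\ l,\ \vartheta),\qquad v=(\{e,Je\},l,\vartheta).
$$

The node of $\Sigma_i$ at $(m\ell,\vartheta)$ receives the name $(i,\vartheta)$. Each bit only swaps two names. Thus distinct nodes have distinct names, and the set of names is fixed.

*Step 4: The sensor.* The map $G_b$ has three blocks.

- The *fine block* equals $\big(w\theta,\ a\ell\cos(2\pi\tau/\ell),\ a\ell\sin(2\pi\tau/\ell)\big)$ on $\bigcup_i\Sigma_i^+$. It is $O(1)$-Lipschitz there, by (7) and the separation of the shells. Fix an $O(1)$-Lipschitz extension to $\mathbb R^p$.
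- The *name block* has one coordinate for each name. It equals $D$ times the weight of the node carrying that name.
- The *coarse block* equals $(y,y)$ outside $\Sigma$. On $\Sigma_i$ it equals $\sum_{j=0}^{m\ell}(1-|\tau-j|)_+Y_j$, with anchors $Y_j$ defined next.

For $j\in\{0,m\ell\}$, set $Y_j=(y,y)$. Otherwise let $e$ be the band containing $\tau=j$, and let $Y_j$ be the average of $(o(i'),o(j'))$ over the two elements $(i',j')$ of $\{e,Je\}$.

Outside $\Sigma$, only nodes at $\tau\in\{0,m\ell\}$ have positive weight. Their names depend on neither $b$ nor the random bits. This proves property 1.

*Step 5: Verification of (6).* We treat $b=0$. For $b=1$, exchange the two halves of the coarse block. Define

$$
W(y)=o\big(i+(-1)^i\tau(y)/\ell\big)-o(i)\quad\text{on }\Sigma_i,
$$

and $W=0$ elsewhere. By periodicity, $W$ is continuous. It is bounded by $4mD$ and is $O(mD/w)$-Lipschitz. Since $w\le D$, every anchor used at $y$ is within $O(D)$ of $(y,y+W(y))$. It follows that the coarse block equals $(y,y+W(y))+O(D)$ and is $O(D/a)$-Lipschitz.

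For the upper bound, first let $t\le a$. All three blocks are $O(D/a)$-Lipschitz, and $Dt/a\le2\omega_0(t)$ by (4). If $t>a$, the blocks change by

$$
\lesssim t+D+mD\min\{1,t/w\}\lesssim\omega_0(t).
$$

For the lower bound, choose sufficiently large constants $K_1,K_2$. Up to exchanging $y$ and $y'$, one of the following cases applies.

- Both points are outside $\Sigma$. The coarse block changes by $t$.
- $t\ge K_1D$. The first half of the coarse block changes by at least $t/2$.
- $y\in\Sigma$ and $K_2a\le t<K_1D$. Some node has weight at least $1/4$ at $y$ and zero at $y'$. The name block changes by at least $D/4\gtrsim t$.
- $y\in\Sigma$ and $t<K_2a$. Both points lie in one $\Sigma_i^+$, and $|\tau-\tau'|\le\ell/2$. By (7), the fine block changes by $\gtrsim t$.

*Step 6: What an image reveals.* A point with address $(e,\bar\tau,\theta)$ *touches* the site $(\{e,Je\},l,\vartheta)$ if $|\bar\tau-l|<1$ and $|\theta-\vartheta|<2a/w$. It touches at least one site at each level $l$ with $|\bar\tau-l|<1$. We claim that its image is a function, not depending on $b$, of

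$$
(\{e,Je\},\bar\tau,\theta)\quad\text{and}\quad\big(J^{\xi(v)}e:\ v\text{ touched}\big).\tag{9}
$$

The fine block and the weights depend only on $(\bar\tau,\theta)$. It remains to recover the names and the anchor at each touched level.

- At $0<l<\ell$, the values in (9) give the names, and the pair $\{e,Je\}$ gives the anchor.
- At $l=0$, they give $e$, hence the names. If $e$ is not diagonal, it determines the anchor. If $e=(i,i)$, the point is in the first band of $\Sigma_i$, so $(i,\bar\tau,\theta)$ determines $y$ and the anchor $(y,y)$.
- At $l=\ell$, they give $J^be$, hence $e'=P_be$ by (8). If $e'$ is not diagonal, the names are $(e',0,\vartheta)$ and $e'$ determines the anchor. If $e'=(i,i)$, the point is in the last band of $\Sigma_i$. The names are then $(i,\vartheta)$, and $y$ is again determined.

This proves the claim.

Let $y^b$ have address $((0,m/2),0,\mathbf e_1)$ under hypothesis $b$. It touches only level $0$, so its image is deterministic and the same for both $b$. Its band is number $m/2$ in $\Sigma_0$ or in $\Sigma_{m/2}$, respectively. Hence $y^0-y^1=o(0)-o(m/2)=2\alpha\mathbf e_1$, which proves property 3.

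*Step 7: The cluster flip.* Draw $n$ uniform points of $\Sigma$ and condition on their triples $(\{e,Je\},\bar\tau,\theta)$. These have the same law under both hypotheses. The remaining randomness consists of the free bits and each point's choice of $e$ within its pair. All such configurations are equally likely.

Join two sites if a common point touches both. Let $F$ be the union of the components that meet level $\ell$. Suppose $F$ avoids level $0$. Flip every bit in $F$, and replace $e$ by $Je$ for every point touching $F$. This is a bijection from the configurations for $b=0$ to those for $b=1$. The sites touched by a point lie all inside or all outside $F$, so (9) is unchanged. The images therefore have identical conditional laws.

It remains to bound the probability that $F$ meets level $0$. A point touches at most two levels, which are consecutive. This event thus requires a sequence of $\ell$ distinct points in which consecutive points share a site. A uniform point shares a site with a given point with probability $O(a^p/\operatorname{vol}(\Sigma))$. Since $n\lesssim\operatorname{vol}(\Sigma)/s^p$ and $n\le T$, the expected number of such sequences is at most

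$$
T\big(O((a/s)^p)\big)^{\ell-1}\le T2^{1-\ell}\le1/8,
$$

for small $c_1$ and large $K$. This proves property 2. ∎

**Proof of Theorem 2.** Since $s\le\varepsilon_\star\le r/4$, we have $T\ge24^p$. Shrink $c_1$ so that $2(48c_1)^p\le c_0$. Let $c_2\le c_1$ be a small constant, chosen last, and set

$$
w_\star=\omega^{-1}(\varepsilon_\star),\qquad a_0=c_1s,\qquad D=\omega_0(a_0),\qquad m=2\Big\lfloor\frac{c_2\,\omega_0(w_\star)}{D\log T}\Big\rfloor .
$$

By (4), $c_1\omega(s)/L_0\le D\le\omega(s)/L_0$. In each case below we give a pair that satisfies Lemma 1, with $\varepsilon_\star/\log T\lesssim\alpha\le\varepsilon_\star/2$.

*Case 1: $m<4$.* Here $D\gtrsim\varepsilon_\star/\log T$. Let $\alpha=D$ and $y^b=(-1)^bD\mathbf e_1$, and define

$$
G_b(y)=\big(y-\chi_b(y)y^b,\ D\chi_b(y)\big),\qquad\chi_b(y)=(1-\|y-y^b\|/a_0)_+ .
$$

The position $y$ is a 2-Lipschitz linear function of $G_b(y)$. Together with (4), this gives (6). Also $G_b(y^b)=(0,D)$. Taking $\Sigma$ to be the union of the two supports gives $\mu\le2(48c_1)^p\le c_0$. Then $n=0$, and property 2 is vacuous.

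In the remaining cases $m\ge4$. This forces $\varepsilon_\star>\omega(s)$, so $\varepsilon_\star^2N(\varepsilon_\star)=\sigma^2$ by continuity.

*Case 2: $m\ge4$ and $w_\star\ge D$.* Let $w=c_2w_\star$ and $2\alpha=c_2\omega_0(w_\star)$, so that $w\le2\alpha\le\omega_0(w)$. Let $\psi(x)$ rotate the first two coordinates of $x$ through the angle $\pi\min\{1,2(1-|x|)_+\}$. This map preserves volume, and both it and its inverse are $O(1)$-Lipschitz. Put $M=\operatorname{diag}(2\alpha,w,\dots,w)$ and $\phi=M\psi M^{-1}$, and define

$$
G_0(y)=(y,\phi(y)),\qquad G_1(y)=(\phi^{-1}(y),y).
$$

The maps $\phi^{\pm1}-\mathrm{id}$ are bounded by $4\alpha$ and are $O(\alpha/w)$-Lipschitz, so (4) gives (6).

Let $\Sigma$ be the image of the Euclidean unit ball under $M$. The map $\phi$ is the identity outside $\Sigma$, preserves the uniform law on $\Sigma$, and sends $\alpha\mathbf e_1$ to $-\alpha\mathbf e_1$. Since $G_1\circ\phi=G_0$, the pair is confusable. Finally, $\omega(s)\lesssim w_\star$ in this case, so

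$$
\mu\alpha^2\lesssim c_2^{p+2}\varepsilon_\star^3w_\star^{p-1}/s^p\lesssim c_2^{p+2}\sigma^2 .
$$

*Case 3: $m\ge4$ and $w_\star<D$.* We apply Lemma 2 with $w=w_\star$ and $\ell=\lceil w_\star/(ma_0)\rceil$. Since $w_\star\ge a_0$, concavity gives $\omega_0(w_\star)/D\le w_\star/a_0$. Hence

$$
\frac{w_\star}{ma_0}\ge\frac{\log T}{2c_2}\ge K\log T .
$$

It follows that $a\in[a_0/2,a_0]$, so $a\le c_1s$ and $D\le2\omega_0(a)$. The definition of $m$ gives $mD\le\omega_0(w_\star)$. Lemma 2 therefore supplies a pair with

$$
\alpha\asymp\frac{c_2\,\varepsilon_\star}{\log T},\qquad
\mu\lesssim c_2\frac{\varepsilon_\star}{\omega(s)}\Big(\frac{w_\star}s\Big)^p=c_2N(\varepsilon_\star).
$$

Thus $\mu\alpha^2\lesssim c_2^3\sigma^2$.

For small $c_2$, Cases 2 and 3 both give $\mu\alpha^2\le c_0\sigma^2$. Lemma 1 completes the proof. ∎
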